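# Average Run Length of Online Change-Point Detection in High-Dimensional Covariance Structure: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Li and Li (2019) is an asymptotic formula for the average run length (ARL) of a moving-window rule for detecting covariance change. We show that the theorem is false as stated, and give a short proof of a corrected version, in which the constant $4$ is replaced by $6/(\pi^2-9)$. The corrected formula holds in the same linear model, with $M$-dependence and four moments. It requires the threshold to grow slowly enough relative to the window size, and both to grow slowly enough relative to the effective dimension. When the variance is estimated, it holds in probability for the ARL conditional on the training sample. Examples show that neither the conditioning nor the restriction in terms of the dimension can simply be omitted.

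*Keywords:* Average run length; Change-point detection; High-dimensional data.

## 1. Introduction

An online detection procedure inspects observations as they arrive and raises an alarm once a statistic crosses a threshold. The threshold is usually set through the ARL, the expected time to an alarm when nothing has changed. An explicit formula for the ARL therefore calibrates the procedure.

The univariate theory goes back to Page (1954) and Lorden (1971); see also Siegmund (1985). Xie and Siegmund (2013) treat parallel Gaussian streams, and Chen (2019) handles high-dimensional data through nearest neighbors. Li and Li (2019) monitor the covariance matrix of dependent, non-Gaussian, high-dimensional data. Their main result, Theorem 1, gives the ARL. Its proof combines a martingale central limit theorem, a tightness argument and the Gumbel law for Gaussian maxima. Li (2021) reuses the argument for changes in the mean. We know of no other proof or earlier correction. All references to Li and Li are to the arXiv version; we have not compared the journal version.

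In this paper, we reconsider that theorem. It cannot be proved at its stated strength, because it fails in three ways. First, its constant is wrong: in an example with independent random signs, the ratio of the ARL to the formula tends to $2(\pi^2-9)/3\approx0.58$. Second, the ARL averaged over the training sample can be infinite. Third, four moments do not suffice if the threshold is too large relative to the dimension. Theorem 2 gives the examples. Theorem 1 is the corrected result, proved under an added growth condition (C3), and conditionally on the training sample if the variance is estimated.

The proof needs no martingale limit theorem, tightness or Gumbel law. Distant windows are independent, so an elementary identity reduces the ARL to the probability of an alarm within a few window lengths. One Gaussian interpolation formula, used twice, transfers this probability to a fixed Gaussian process. There it is given by the tail estimate of Pickands (1969), which also underlies the Gumbel law in the original argument.

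These tools are borrowed. Interpolation with a smooth maximum follows Chernozhukov, Chetverikov and Kato (2013) and, for quadratic forms, Koike (2019), which is the closest work in method. The Lindeberg replacement is as in Nourdin, Peccati and Reinert (2010). Obtaining relative errors from $L^q$ bounds, with $q$ about the squared threshold, is in the spirit of Fang and Koike (2023). See Wu, Guo and Zhou (2026) for recent relative approximations of maxima. Counting an alarm only when the preceding block has none is a classical device for $m$-dependent sequences (Newell 1964; Janson 1984).

Section 2 describes the procedure, Section 3 states the results, and Section 4 comments on finite samples. Section 5 concludes, and the Appendix contains all proofs.

## 2. Methodology

### 2.1. Modeling spatial and temporal dependence

We work under the hypothesis of no change and, as in Li and Li's theory, take the mean to be zero. The $p$-dimensional observations are
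$$X_i=\Gamma_iZ,\qquad i=1,2,\dots,\tag{2.1}$$
where the components $z_k$ of $Z$ are independent, with $Ez_k=0$, $Ez_k^2=1$ and $Ez_k^4=3+\beta$. Each $X_i$ involves finitely many of them. Li and Li's conditions give the following.

**(C1).** For every $n$, $(X_i)_{i\le n}$ is independent of $(X_i)_{i>n+M}$. The matrix $\Gamma_i\Gamma_j^T=C(j-i)$ depends only on $j-i$.

**(C2).** As $p\to\infty$, for $|h_1|,\dots,|h_4|\le M$ and a permutation $(h_l')$ of $(h_l)$,
$$\operatorname{tr}\{C(h_1)C(h_2)C(h_3)C(h_4)\}=o\big[\operatorname{tr}\{C(h_1')C(h_2')\}\operatorname{tr}\{C(h_3')C(h_4')\}\big].$$

Let $\|\cdot\|$ and $\|\cdot\|_F$ be the operator and Frobenius norms, and put
$$\Sigma=C(0),\quad v=\operatorname{tr}\Sigma^2,\quad \epsilon=\|\Sigma\|/\sqrt v,\quad \gamma(h)=\operatorname{tr}\{C(h_1)^TC(h_2)\}\quad(h\in\mathbb Z^2).$$
The effective dimension is $\epsilon^{-2}$, which equals $p$ when $\Sigma=I_p$. Condition (C2) implies $\epsilon\to0$. By Cauchy–Schwarz, $\|C(h_1)\|_F^2\le v$, so $|\gamma(h)|\le\gamma(0)=v$. Sums over $h$ run over $\{-M,\dots,M\}^2$, outside which $\gamma$ vanishes.

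Throughout, $M$ and $\beta$ are fixed, and $K$ denotes a positive constant depending only on them.

### 2.2. Test statistic

Let $H$ be the window size. For $1\le i<j\le H$ with $j-i>M$, define
$$W(i,j)=\sum_{t=M+2}^{H-M-2}\begin{cases}\dfrac{H-t-M}{t-M-1},&j\le t,\\[2mm] \dfrac{t-M}{H-t-M-1},&t<i,\\[2mm] -\dfrac{(t-M)(H-t-M)}{t(H-t)-M(M+1)/2},&i\le t<j.\end{cases}\tag{2.2}$$
Set $W(e)=0$ for all other $e\in\mathbb Z^2$. Indexing weights by position in the window and counting each pair once, Li and Li's statistic and its leading-order variance are
$$\hat{\mathcal J}_n=\frac2{H^2}\sum_{i<j}W(i,j)(X_{n-H+i}^TX_{n-H+j})^2,\qquad \sigma^2=\frac8{H^4}\sum_h\gamma(h)^2\sum_eW(e)W(e+h).\tag{2.3}$$

The rescaled weights approach the Anderson–Darling kernel
$$w(x,y)=-1-\log y-\log(1-x)\quad\text{on }\mathcal D=\{0<x<y<1\},$$
which we extend by zero outside $\mathcal D$. Let
$$\kappa=\frac6{\pi^2-9}\approx6.90,\qquad r(t)=\kappa\iint w(x,y)\,w(x+t,y+t)\,dx\,dy.$$

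**Proposition 1.** (a) *We have $\sum_eW(e)=0$ and $|W|\le KH\log H$. As $H\to\infty$, uniformly in $k\in\mathbb Z$ and $h\in\{-M,\dots,M\}^2$,*
$$H^{-4}\sum_eW(e)\,W\{e+(k,k)+h\}=\kappa^{-1}r(k/H)+o(H^{-2/3}).$$
(b) *The function $r$ is a continuous correlation function, $|r(t)|<1$ for $t\ne0$, and $r(t)=1-\kappa|t|+o(|t|)$ as $t\to0$.*

**Remark 2.1.** Li and Li use $(1-|t|)^4$ in place of $r(t)$, which produces their constant $4$. That would be the correlation if both windows weighted their common observations by (2.2) recomputed for the overlap. In fact the two windows use different translates of $W$.

### 2.3. Stopping rule

The training sample is $X_1,\dots,X_{n_0}$, where $n_0\ge H-1$ so that the first window exists. The estimator $\hat\gamma(h)$ is the average of $(X_i^TX_j)(X_{i+h_1}^TX_{j+h_2})$ over all $i,j$ such that the groups $\{i,i+h_1\}$ and $\{j,j+h_2\}$ lie in the training sample and are more than $M$ apart. Substituting $\hat\gamma$ in (2.3) gives $\hat\sigma$. Define
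$$T_b=\inf\{n\ge1:|\hat{\mathcal J}_{n_0+n}|>b\sigma\},\qquad \hat T=T_{a\hat\sigma/\sigma}.$$
Thus $\hat T$ is Li and Li's rule $T_H(a,M)$ with threshold $a$, and $T_a$ is the same rule with known variance.

**Proposition 2.** *Assume (2.1) and (C1). For $H$ large and $a\ge1$,*
$$P(|\hat\sigma/\sigma-1|>a^{-3})\le Ka^6(\epsilon^2n_0^{-1}+n_0^{-2}).$$

## 3. Asymptotic Results

### 3.1. Average run length

For $c>0$, let
$$g_c(x,a)=2\log x+\tfrac12\log\log x+\log(c/\sqrt\pi)-a\sqrt{2\log x},$$
$$\mathcal A_c=H+\int_H^\infty\exp[-2\exp\{g_c(t/H,a)\}]\,dt.$$
Theorem 1 of Li and Li asserts that $E\hat T\sim\mathcal A_4$ under (2.1), (C1) and (C2), whenever $p,H,a\to\infty$ with $H=o(e^{a^2/2})$. We use the following growth condition instead.

**(C3).** $H,a\to\infty$, with $a\log H=o(H^{1/3})$ and $H^{12}e^{a^2/2}\epsilon=O(1)$.

Let $\varphi$ be the standard normal density and put $\lambda=2\kappa a\varphi(a)$. Call a deterministic sequence $b$ *admissible* if $a(b-a)\to0$. For such a sequence, $b\varphi(b)\sim a\varphi(a)$.

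**Proposition 3.** *Assume (2.1), (C1) and (C3). For admissible $b$ and $d\in\{2H,4H\}$, uniformly in $n\ge H-1$,*
$$P\Big(\max_{1\le k\le d}|\hat{\mathcal J}_{n+k}|>b\sigma\Big)\sim\frac{d\lambda}H.$$

**Theorem 1.** *Assume (2.1), (C1) and (C3). Then*
$$ET_a\sim\mathcal A_\kappa\sim\frac H\lambda=\frac{(\pi^2-9)\sqrt{2\pi}}{12}\,\frac{He^{a^2/2}}a,$$
*and $E(\hat T\mid X_1,\dots,X_{n_0})/\mathcal A_\kappa\to1$ in probability.*

**Remark 3.1.** Under (C2), the last requirement of (C3) is automatic if $p\to\infty$ first. If $H=o(e^{a^2/2})$, it holds whenever $a^2\le\frac1{13}\log\epsilon^{-2}$.

### 3.2. Counterexamples

**Theorem 2.** *Let $M=0$, and let all entries of all the $X_i$ be independent and distributed as specified below. In each case $\Sigma=I_p$, and (2.1), (C1) and (C2) hold.*

(a) *Let the entries be symmetric random signs. Take $a^2=4\log H$, $p=H^{28}$ and $n_0=4^{pH}$, with $H\to\infty$ through even integers. Then $H=o(e^{a^2/2})$, but*
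$$E\hat T/\mathcal A_4\to2(\pi^2-9)/3\ne1.$$

(b) *Let the training entries be standard normal. Let later entries equal $-\sqrt3,0,\sqrt3$ with probabilities $\frac16,\frac23,\frac16$. Then $E\hat T=\infty$ for all $p$, $a>0$, $H\ge4$ and $n_0>H$.*

(c) *Let the entries be standardized Student $t_5$ variables. If $H\to\infty$, $H\le p$ and $a^2\ge51\log p$, then $ET_a/\mathcal A_c\to0$ for every fixed $c>0$.*

Parts (a) and (b) each refute the original statement. The enormous $n_0$ in (a) serves only to remove the conditioning in Theorem 1. Part (b) shows that the conditioning cannot be removed in general. Part (c) shows that the bound on $a^2$ in Remark 3.1 has the right order when $H\le p$.

## 4. Numerical Comparison

This section is heuristic and is not used in any proof. In Li and Li's simulations, $\kappa a^2/H$ lies between about $0.4$ and $0.9$, whereas it tends to zero under (C3). The discreteness of time then matters. The usual overshoot correction (Siegmund 1985) suggests the approximation
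$$\mathcal A^*=(H/\lambda)\exp\{0.583\,a\sqrt{2\kappa/H}\}.$$
Below, $\mathcal A_4$ and the Monte Carlo values are taken from their Table 1, with $p=1000$ and $M=0$. The last two columns are rounded to the nearest hundred.

| $H$ | $a$ | Monte Carlo | $\mathcal A_4$ | $H/\lambda$ | $\mathcal A^*$ |
|---|---|---|---|---|---|
| 100 | 3.04 | 1302 | 1002 | 600 | 1200 |
| 100 | 3.42 | 3850 | 3008 | 1800 | 3900 |
| 100 | 3.58 | 6570 | 5038 | 3100 | 6700 |
| 150 | 2.88 | 1145 | 1005 | 600 | 1000 |
| 150 | 3.29 | 3652 | 3033 | 1900 | 3300 |
| 150 | 3.46 | 6162 | 5118 | 3100 | 5800 |

At these window sizes, the error in the constant and the neglect of overshoot appear to cancel in part. The limit $H/\lambda$ should not be used there without correction.

## 5. Conclusion

The ARL formula of Li and Li becomes valid when $4$ is replaced by $6/(\pi^2-9)$, condition (C3) is imposed, and the variance is known or the training sample is conditioned on. We have not optimized the exponents in (C3). Justifying the overshoot correction of Section 4 remains to be done.

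## 6. Appendix: Technical Details

### 6.1. Proof of Proposition 1

(a) For fixed $t$, the three cases in (2.2) contain $\binom{t-M}2$, $\binom{H-t-M}2$ and $t(H-t)-M(M+1)/2$ pairs. They contribute $\frac12$, $\frac12$ and $-1$ times $(t-M)(H-t-M)$. Hence $\sum_eW(e)=0$.

The first expression in (2.2) equals $(H-2M-1)/(t-M-1)-1$. Its sum over $t\ge j$ is therefore $H\log(H/j)-(H-j)+O(H/j)$. By the symmetry $t\mapsto H-t$, the second gives the same with $i'=H+1-i$ in place of $j$. The third is $-1+O\{1/t+1/(H-t)\}$, and sums to $i-j+O(\log H)$. Thus, for $1\le i<j\le H$ with $j-i>M$,
$$\frac{W(i,j)}H=\log\frac Hj+\log\frac H{i'}-1+O\Big(\frac1j+\frac1{i'}+\frac{\log H}H\Big).\tag{6.1}$$
In particular, $|W|\le KH\log H$.

Let $w_h(x,y)=H^{-1}W(\lceil Hx\rceil+h_1,\lceil Hy\rceil+h_2)$. Outside a strip of width $K/H$ around the boundary of $\mathcal D$, (6.1) gives
$$|w_h-w|\le KH^{-1}\{y^{-1}+(1-x)^{-1}+\log H\}1_{\mathcal D}.$$
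The right side has $L^{4/3}$ norm $O(H^{-1}\log H)$. Since $w$ belongs to every $L^q$ with $q<\infty$, both $w$ and $w_h$ have $L^4$ and $L^{30}$ norms $O(\log H)$. By Hölder's inequality, the strip contributes $O(H^{-3/4+1/30}\log H)$ to $\|w_h-w\|_{4/3}$. So this norm is $O(H^{-0.7})$.

The normalized sum in (a) equals $\iint w_0(x,y)w_h(x+k/H,y+k/H)\,dx\,dy$. By Hölder's inequality, it differs from $\kappa^{-1}r(k/H)$ by $O(H^{-0.7}\log H)=o(H^{-2/3})$.

(b) The integrals over $\mathcal D$ of $1$, $\log y$, $\log^2y$ and $\log y\log(1-x)$ are $\frac12$, $-\frac14$, $\frac14$ and $\frac{\pi^2}{12}-\frac34$. With the symmetry $(x,y)\mapsto(1-y,1-x)$, they give
$$\iint w^2=\frac12-1+\frac12+\frac{\pi^2}6-\frac32=\frac1\kappa.$$
So $r$ is the normalized inner product of $w$ with its translates, and is a continuous correlation function. Distinct translates have different supports, whence $|r(t)|<1$ for $t\ne0$.

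For small $t>0$,
$$\frac2\kappa\{1-r(t)\}=\iint\{w(x+t,y+t)-w(x,y)\}^2\,dx\,dy.$$
Each of the two strips covered by only one support contributes
$$\int_0^t\int_x^1w^2\,dy\,dx\sim t\int_0^1(1+\log y)^2\,dy=t.$$
On the overlap $0<x<y<1-t$, the difference is at most $\log(1+t/y)+\log\{1+t/(1-t-x)\}$ in absolute value. Since $\log(1+s)\le Ks^{3/4}$, the overlap contributes at most $K\int_0^1y(t/y)^{3/2}dy=o(t)$. Hence $1-r(t)\sim\kappa t$. ∎

### 6.2. Proof of Proposition 2

Expanding in the independent $z_k$ gives, for a fixed vector $x$ and matrix $A$,
$$E(x^TZ)^4\le K|x|^4,\qquad \operatorname{Var}(Z^TAZ)\le K\|A\|_F^2.\tag{6.2}$$
For $|i-j|>M$, it follows that $E(X_i^TX_j)^4\le KE(X_j^T\Sigma X_j)^2\le Kv^2$. So $\hat\gamma(h)/v$ averages at least $n_0^2/K$ terms, each with mean $\gamma(h)/v$ and bounded second moment.

Given two terms, call an index group of one and an index group of the other *linked* if they are within distance $M$. Terms with no link are independent. There are $O(n_0^2)$ pairs of terms with two or more links, and $O(n_0^3)$ with exactly one.

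When there is exactly one link, integrate out the two unlinked groups. This preserves the covariance and turns each term into a form $X_i^TC(l)X_{i+l'}/v$. By (6.2), its variance is at most $K\|\Sigma\|^2\|C(l)\|_F^2/v^2\le K\epsilon^2$. Therefore
$$\operatorname{Var}\{\hat\gamma(h)/v\}\le K(\epsilon^2n_0^{-1}+n_0^{-2}).$$
By Proposition 1, $\sigma$ is a weighted Euclidean norm of $(\gamma(h))_h$, with weights tending to $8/\kappa$. Thus $\sigma\asymp v$ and $|\hat\sigma-\sigma|\le K\max_h|\hat\gamma(h)-\gamma(h)|$. Chebyshev's inequality finishes the proof. ∎

### 6.3. Proof of Proposition 3

No bound below depends on the position of the block, so we take $n=H$. For $e=(i,j)$ with $j-i>M$, put
$$Q_e=X_i^TX_j/\sqrt v=Z^TA_eZ,\qquad A_e=(\Gamma_i^T\Gamma_j+\Gamma_j^T\Gamma_i)/(2\sqrt v).$$
The block involves $m\le25H^2$ such pairs. We have $\hat{\mathcal J}_{H+k}/\sigma=S_k(Q)$, where $S=(S_1,\dots,S_d)$ is defined by
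$$S_k(y)=\sum_eu(e)\,y_{e+(k,k)}^2,\qquad u(e)=\frac{2vW(e)}{H^2\sigma}.$$
Note that $\sum_e u(e)=0$ and $|u|\le KH^{-1}\log H$.

For a second such pair $e'=(k,l)$,
$$2v\operatorname{tr}(A_eA_{e'})=\gamma(e'-e)+\operatorname{tr}\{C(k-j)C(i-l)\}.$$
The last trace vanishes because $(j-k)+(l-i)>2M$. Let $G$ be the centered Gaussian vector with covariance
$$V_{ee'}=2\operatorname{tr}(A_eA_{e'})=\gamma(e'-e)/v.$$
Bounding row sums gives $\|V\|\le(2M+1)^2$.

We prove the tail estimate for a Gaussian process, then for $S(G)$, and then for $S(Q)$. Both passages use the following standard lemma.

**Lemma 1.** *Let $\xi$ be a standard Gaussian vector and $U_k=\xi^TB_k\xi$, where the $B_k$ are symmetric with $\operatorname{tr}B_k=0$, $\|B_k\|_F\le1$ and $\|B_k\|\le\eta$. Let $N$ be an independent centered Gaussian vector with covariance $R$. Put $U(t)=\sqrt t\,U+\sqrt{1-t}\,N$ and $\tau_{kl}=2\xi^TB_kB_l\xi$. For smooth $f$ with bounded first and second derivatives, and $0<t<1$,*
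$$\frac d{dt}Ef\{U(t)\}=\frac12\sum_{k,l}E\big[\partial_{kl}f\{U(t)\}(\tau_{kl}-R_{kl})\big].\tag{6.3}$$
*Moreover, $E\tau_{kl}=\operatorname{Cov}(U_k,U_l)$, and $\|\tau_{kl}-E\tau_{kl}\|_q\le K(\sqrt q\,\eta+q\eta^2)$ for $q\ge1$.*

*Proof.* Differentiate under the expectation. Then integrate by parts in $N$ and in $\xi$, using $E\{U_k\chi(\xi)\}=E\{(B_k\xi)^T\nabla\chi(\xi)\}$ and $\nabla U_l=2B_l\xi$. This gives (6.3). Both $E\tau_{kl}$ and the covariance equal $2\operatorname{tr}(B_kB_l)$. The last claim is the Gaussian Hanson–Wright bound
$$\|\xi^TA\xi-\operatorname{tr}A\|_q\le K(\sqrt q\,\|A\|_F+q\|A\|)$$
with $A=B_kB_l$. That bound is Bernstein's inequality after diagonalizing $A+A^T$. ∎

**Step 1: the Gaussian process.** Let $Y$ be a continuous centered stationary Gaussian process with covariance $r$. We use two classical facts, valid for any correlation function with the properties in Proposition 1(b) (Pickands 1969; Leadbetter, Lindgren and Rootzén 1983, Section 12.2). For fixed $\ell>0$, as $b\to\infty$:

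- $P(\max_{[0,\ell]}Y>b)\sim\ell\kappa b\varphi(b)$.
- Restricting the maximum to a grid of mesh asymptotic to $x/b^2$ lowers this probability by at most $\{\omega(x)+o(1)\}b\varphi(b)$, where $\omega(x)\to0$ as $x\to0$.

Since $b^2/H\to0$, the grid $H^{-1}\mathbb Z$ contains such a grid for every fixed $x>0$. So the first estimate also holds on $H^{-1}\mathbb Z$.

If $Y$ crosses both $b$ and $-b$ on $[0,4]$, then $\max_{s,t\in[0,4]}\{Y(s)-Y(t)\}/2>b$. This field has maximal variance $\varsigma^2<1$ and a finite expected maximum $\mu$. Borell's inequality bounds the probability by $\exp\{-(b-\mu)^2/(2\varsigma^2)\}=o(\lambda)$. Hence $N=(Y(k/H))_{1\le k\le d}$ satisfies
$$P(\|N\|_\infty>b)\sim d\lambda/H\quad\text{for every admissible }b.\tag{6.4}$$

**Step 2: from $N$ to $U=S(G)$.** Write $G=V^{1/2}\xi$, independently of $N$. Then $U_k=\xi^TB_k\xi$, where
$$B_k=V^{1/2}\operatorname{diag}\big[u\{e-(k,k)\}\big]V^{1/2}.$$
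Since $\operatorname{Cov}(G_e^2,G_{e'}^2)=2V_{ee'}^2$, Proposition 1 gives
$$\operatorname{Cov}(U_k,U_l)=\frac8{H^4\sigma^2}\sum_h\gamma(h)^2\sum_eW(e)W\{e+(k-l,k-l)+h\}=R_{kl}+o(H^{-2/3}),$$
where $R_{kl}=r\{(k-l)/H\}$. Also $\operatorname{tr}B_k=\sum_e u(e)=0$ and $2\|B_k\|_F^2=\operatorname{Var}U_k=1$. So Lemma 1 applies with $\eta=KH^{-1}\log H$.

Take $q=a^2+\log H$ and $\Delta=\max_{k,l}|\tau_{kl}-R_{kl}|$. By (C3), $\sqrt q\,\eta=o(H^{-2/3})$. Since $d^{2/q}\le K$,
$$\|\Delta\|_q\le d^{2/q}\max_{k,l}\|\tau_{kl}-R_{kl}\|_q=o(H^{-2/3}).\tag{6.5}$$

To obtain a relative error, we choose a test function that bounds its own derivatives. Let $\theta=H^{1/3}$ and
$$L(x)=\sum_{k=1}^d\{e^{\theta(x_k-b)}+e^{\theta(-x_k-b)}\},\qquad F=\frac L{1+L}.$$
Differentiation gives $\sum_k|\partial_kF|\le\theta F$ and $\sum_{k,l}|\partial_{kl}F|\le3\theta^2F$. Hence $\sum_{k,l}|\partial_{kl}f|\le8\theta^2f$ for both $f=F$ and $f=F^2$.

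Put $\psi(t)=Ef\{U(t)\}$. As $0<f\le1$, (6.3) and Hölder's inequality give $|\psi'|\le4\theta^2\|\Delta\|_q\psi^{1-1/q}$. By (6.5),
$$|\psi(1)^{1/q}-\psi(0)^{1/q}|=o(1/q).$$
Moreover $\psi(0)\ge\frac14P(N_1>b)\ge e^{-Kq}$. It follows that $\psi(1)/\psi(0)=\{1+o(1/q)\}^q\to1$, that is,
$$EF(U)\sim EF(N),\qquad EF^2(U)\sim EF^2(N).\tag{6.6}$$

We now remove the smoothing. Let $\delta=3\theta^{-1}\log H$, so that $a\delta\to0$ by (C3). If $\|x\|_\infty>b+\delta$, then $L\ge H^3$. If $\|x\|_\infty\le b-\delta$, then $L\le8H^{-2}$. Thus
$$(1-2H^{-3})\,1\{\|x\|_\infty>b+\delta\}\le F^2(x)\le1\{\|x\|_\infty>b-\delta\}+8H^{-2}F(x).\tag{6.7}$$
Since $b\le\theta$, we have $F\le\min(1,L)\le L^{b/\theta}\le\sum_{k,\pm}e^{b(\pm x_k-b)}$. Hence $EF(N)\le2de^{-b^2/2}$. By (6.6), the last term of (6.7) has expectation $o(\lambda)$ at both $N$ and $U$.

Evaluating (6.7) at $N$ and using (6.4) gives $EF^2(N)\sim d\lambda/H$. Evaluating it at $U$ and using (6.6) then gives
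$$P(\|U\|_\infty>b+\delta)-o(\lambda)\le d\lambda/H\le P(\|U\|_\infty>b-\delta)+o(\lambda).$$
Both $b-\delta$ and $b+\delta$ are admissible and may be substituted for $b$. Therefore
$$P\{\|S(G)\|_\infty>b\}\sim d\lambda/H\quad\text{for every admissible }b.\tag{6.8}$$

**Step 3: from $G$ to $Q$.** Here an absolute error suffices. Note that $\operatorname{tr}A_e=0$, $2\|A_e\|_F^2=1$ and $\|A_e\|\le\epsilon$. Let $\rho=H^{-2}$, and let $f:\mathbb R^m\to[0,1]$ be smooth, with partial derivatives of each order $j\le3$ bounded by $K\rho^{-j}$.

Replace the non-Gaussian $z_k$, one at a time, by independent standard normal variables. The Darmois–Skitovich theorem states that if $\sum x_kz_k$ and $\sum y_kz_k$ are independent, then each $z_k$ with $x_ky_k\ne0$ is Gaussian (Kagan, Linnik and Rao 1973, Chapter 3). So if $z_k$ is non-Gaussian and $j-i>M$, the $k$th column of $\Gamma_i$ or of $\Gamma_j$ vanishes. Hence $(A_e)_{kk}=0$.

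At each replacement, $Q_e$ is therefore affine in $z_k$, with slope $2\sum_{l\ne k}(A_e)_{kl}z_l$. Expand $f(Q)$ about $z_k=0$. The terms of order at most two keep their expectations. Let $A_{e,k}$ be the $k$th row of $A_e$. By (6.2), the expected remainders add up to at most
$$K\rho^{-3}m^2\sum_e\sum_k|A_{e,k}|^3\le K\rho^{-3}m^2\sum_e\|A_e\|\,\|A_e\|_F^2\le K(m/\rho)^3\epsilon.$$
Once $Z$ is Gaussian, apply Lemma 1 with $B_e=A_e$, $R=V$ and $q=1$. It replaces $Q$ by $G$ at a further cost of $K(m/\rho)^2\epsilon$. By (C3),
$$|Ef(Q)-Ef(G)|\le KH^{12}\epsilon=o(\lambda).\tag{6.9}$$

For a Borel set $B\subset\mathbb R^m$, let $B^\rho$ be its $\rho$-neighborhood in the maximum norm. Convolve the indicator of $B^{\rho/2}$ with a product of copies of a fixed smooth density, scaled to have support in $(-\rho/2,\rho/2)$. This gives an $f$ as above with $1_B\le f\le1_{B^\rho}$. So (6.9) yields, uniformly in $B$,
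$$P(Q\in B)\le P(G\in B^\rho)+o(\lambda),\qquad P(G\in B)\le P(Q\in B^\rho)+o(\lambda).\tag{6.10}$$

Finally, $P(\|G\|_\infty>\sqrt H)\le2me^{-H/2}=o(\lambda)$. If $\|y\|_\infty\le\sqrt H$ and $\|y'-y\|_\infty\le\rho$, then
$$\|S(y')-S(y)\|_\infty\le\delta':=3\rho\sqrt H\sum_e|u(e)|=O(H^{-1/2}\log H)=o(1/a).$$
Apply the first inequality of (6.10) to $\{y:\|S(y)\|_\infty>b\}$. Apply the second to $\{y:\|y\|_\infty\le\sqrt H,\ \|S(y)\|_\infty>b+\delta'\}$. We obtain
$$P\{\|S(G)\|_\infty>b+\delta'\}-o(\lambda)\le P\{\|S(Q)\|_\infty>b\}\le P\{\|S(G)\|_\infty>b-\delta'\}+o(\lambda).$$
The proposition follows from (6.8). ∎

### 6.4. Proof of Theorem 1

*Known variance.* Let $b$ be admissible. Let $E_j$ be the event that $|\hat{\mathcal J}_{n_0+n}|>b\sigma$ for some $2H(j-1)<n\le2Hj$. Put $E_0=\emptyset$, $D_j=E_j\setminus E_{j-1}$ and $\nu=\inf\{j\ge1:E_j\text{ occurs}\}$. By Proposition 3, uniformly in $j\ge1$,
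$$P(E_j)\sim2\lambda,\qquad P(D_j)=P(E_{j-1}\cup E_j)-P(E_{j-1})\sim2\lambda.$$
For $H\ge M$, condition (C1) makes $(E_i)_{i\le j-2}$ independent of $(E_i)_{i\ge j}$. Since $\{\nu=j\}=\{\nu>j-2\}\cap D_j$,
$$P(\nu=j)=P(\nu>j-3)P(D_j)-P(\{\nu=j-2\}\cap D_j).$$
The last probability is at most $P(\nu=j-2)P(E_j)$. Summing over $j\ge1$ gives
$$P(\nu<\infty)=2\lambda(E\nu+2)\{1+o(1)\}+O(\lambda).$$
So $E\nu$ is finite, the left side equals one, and $E\nu\sim1/(2\lambda)$. As $|T_b-2H\nu|\le2H$, we conclude that $ET_b\sim H/\lambda$.

*Estimated variance.* Let $\mathcal F$ be generated by the training sample. Define $T_b'\ge T_b$ by ignoring alarms with $n\le2H$. It is independent of $\mathcal F$, and the same argument gives $ET_b'\sim H/\lambda$. Thus $ET_b'-E(T_b\mid\mathcal F)$ is nonnegative and has mean $o(H/\lambda)$. By Markov's inequality, $(\lambda/H)E(T_b\mid\mathcal F)\to1$ in probability.

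The event $\Omega=\{|\hat\sigma/\sigma-1|\le a^{-3}\}$ belongs to $\mathcal F$. By Proposition 2, (C3) and $n_0\ge H-1$, its probability tends to one. On $\Omega$,
$$T_{a-a^{-2}}\le\hat T\le T_{a+a^{-2}}.\tag{6.11}$$
Both thresholds are admissible, so $(\lambda/H)E(\hat T\mid\mathcal F)\to1$ in probability.

*The integral.* Fix $c>0$ and let $\lambda_c=2ca\varphi(a)$. With $x=\lambda_ct/H$ and $y=\sqrt{2\log(t/H)}$, direct substitution gives
$$2\exp\{g_c(t/H,a)\}=x\,\frac ya\,e^{(y-a)^2/2},\qquad y^2=a^2+2\log\frac{\sqrt{2\pi}\,x}{2ca}.$$
For fixed $x$, we have $y-a\to0$ as $a\to\infty$, so the integrand of $\mathcal A_c$ tends to $e^{-x}$. The integrand is always at most one. For large $a$ and all $x\ge1$, we have $y\ge a/2$, so it is then at most $e^{-x/2}$. By dominated convergence,
$$\mathcal A_c\sim\frac H{2ca\varphi(a)}\qquad(a\to\infty).\tag{6.12}$$
Taking $c=\kappa$ finishes the proof. ∎

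### 6.5. Proof of Theorem 2

In each example the entries share a finite fourth moment, which equals $3$ in (b). Also $\operatorname{tr}\Sigma^4/v^2=1/p$. So (2.1), (C1) and (C2) hold.

(a) Condition (C3) holds. By (6.12), it suffices to prove $E\hat T\sim H/\lambda$, because $4/\kappa=2(\pi^2-9)/3$. The lower bound follows from the convergence in probability in Theorem 1. By (6.11), $E(\hat T1_\Omega)\le\{1+o(1)\}H/\lambda$. It remains to treat $\Omega^c$.

We always have $\hat\gamma(0)\le p^2$, so $\hat\sigma\le p\sigma$ and $\hat T\le T_{ap}$. Fix two orthogonal sign vectors, which exist since $p$ is even. With probability $2^{-pH}$, the first half of a window repeats the first vector and the second half repeats the second. Then $Q_e^2=p$ within each half and $Q_e=0$ across the halves.

Now $\sum_e u(e)=0$, and $\iint_{x<1/2<y}w=\frac14-\frac12\log2\ne0$. By (6.1), such a window has
$$|\hat{\mathcal J}_n|/\sigma=p\,\Big|\sum_{i\le H/2<j}u(i,j)\Big|\asymp pH,$$
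which exceeds $ap$ for large $H$. Using disjoint windows after the training sample, we get $E(\hat T\mid\mathcal F)\le H2^{pH}$. Proposition 2 then gives $E(\hat T1_{\Omega^c})\le Ka^6H2^{pH}/n_0\to0$.

(b) Since $n_0>H$, no monitored window contains $X_1$ or $X_2$. With positive probability, all entries of $X_3,\dots,X_{n_0}$ lie in $[-\sqrt3,\sqrt3]$. On this event, $\sup_{n>n_0}|\hat{\mathcal J}_n|$ is at most a finite deterministic number $J$.

The variable $(X_1^TX_2)^2$ is unbounded and independent of that event, and $\hat\sigma$ is at least a fixed positive multiple of it. So with positive probability $a\hat\sigma>J$ holds as well, and then $\hat T=\infty$.

(c) Put $x^2=aH^4p$, and let $\zeta_1,\zeta_2$ be the first entries of $X_1,X_2$. Both lie in $[x,2x]$ with probability at least $x^{-10}/K$. Condition on such values. The conditional expectation of $|Q_{(1,2)}^2-\zeta_1^2\zeta_2^2/p|$ is at most $9x^2$, and so is that of every other $Q_e^2$.

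For large $H$, (6.1) gives $|u|\le1$ and $u(1,2)\ge1/H$. Hence $\hat{\mathcal J}_H/\sigma$ is the sum of
$$u(1,2)\zeta_1^2\zeta_2^2/p\ge aH^3x^2$$
and a remainder whose conditional mean absolute value is at most $9H^2x^2$. By Markov's inequality, $\hat{\mathcal J}_H/\sigma>a$ with conditional probability at least $\frac12$.

Disjoint windows are independent and identically distributed, so
$$ET_a\le KHx^{10}\le KHa^5p^{25}\le KHa^5e^{25a^2/51}.$$
By (6.12), this is $o(\mathcal A_c)$. ∎
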